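\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bV}{\mathbf V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathscr S}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
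\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact Controllability of Time-Invariant Mean-Field Linear Game-Based Control Systems without Rank Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the exact controllability of linear mean-field game-based control systems (MF-GBCSs) with constant coefficients and one Brownian motion. The Kalman-type criterion of Chen and Yu assumes that the agents' control weights are invertible and that the regulator's diffusion coefficients have full row rank. We remove both assumptions. Our criterion consists of a subspace inclusion, a rank condition and an asymptotic frequency condition. It is independent of the horizon, and it is decidable for rational coefficients. Full row rank is necessary when the weights and two further explicit matrices are invertible, but not in general. In every state dimension, we construct a game with standard convex costs and at most one Nash equilibrium that is exactly controllable by two scalar inputs. For such costs, one input never suffices.
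\end{abstract}

\noindent{\bf Key words:} exact controllability, game-based control system, mean-field equation, observability inequality, Riccati equation.

\noindent{\bf AMS subject classification:} 93B05, 60H10, 91A15.

\section{Introduction}

A game-based control system, in the sense of Zhang and Guo \cite{ZG}, has two layers. A regulator announces a control, and $N$ agents respond by playing a Nash game. The regulator therefore has to steer the Hamiltonian system of that game. Exact controllability asks whether its $n$-dimensional state can be moved from every initial vector to every square-integrable random target.

For stochastic differential equations (SDEs) with constant coefficients, Peng \cite{Peng} showed that exact controllability requires the control coefficient in the diffusion to have full row rank. He then used backward SDEs (BSDEs) to derive a rank test. Under the corresponding assumption for mean-field SDEs, Yu \cite{Yu} obtained Gram-type and Kalman-type criteria, and Sun, Yuan and Zuo \cite{SYZ} obtained Hautus-type criteria. After partial results of Goreac, Li and Zhang \cite{GLZ}, An, Gao and Wang \cite{AGW} proved that this assumption is necessary for mean-field SDEs as well. Without mean-field terms, L\"u and Wang \cite{LW} classified exact, null and approximate controllability of the whole state for diffusion coefficients of any rank. Output controllability was studied by Wang and Yu \cite{WY}.

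For game-based systems with random coefficients, Liu and Yu \cite{LY} gave a Gramian criterion, as well as some necessary and some sufficient conditions for terminal controllability. The work closest to ours is that of Chen and Yu \cite{CY} on MF-GBCSs. Their criteria assume invertible control weights and full row rank of the regulator's diffusion coefficients $D_0$ and $D_0+\bar D_0$. The necessity theorems of \cite{Peng,AGW,LW} do not apply here. Indeed, the Hamiltonian system has dimension $(1+N)n$, but its centered targets take values in an $n$-dimensional subspace. One has to decide when all random variables with values in a given subspace are exactly reachable.

For constant coefficients and one Brownian motion, we obtain the following results.
\begin{enumerate}[(i).]
\item Theorem \ref{T:main} gives a necessary and sufficient condition for exact controllability with no rank, invertibility or sign assumption. It is finite-dimensional and does not involve the horizon.
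\item If the control weights and two explicit $n\times n$ matrices are invertible, then the rank assumption of \cite{CY} is necessary (Corollary \ref{C:rank}). In general, a controllable system need not admit a reduction to a BSDE, even on a subspace (Example \ref{Ex}).
\item Under the rank assumption of \cite{CY}, the regulator needs at least $n+1$ inputs. Among games with standard convex costs, the true minimum is two for every $n$. It is attained by a game with at most one Nash equilibrium (Theorem \ref{T:two}).
\end{enumerate}

The main step is Proposition \ref{P:freq}, which derives an observability inequality at the terminal time from discounted inequalities on the half-line. One of these is a resolvent-type condition in the spirit of Weiss \cite{We}. By itself it is insufficient. We combine it with the decay of conditional means, and split each dual solution into almost orthogonal pieces.

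Several tools are borrowed. The subspace $V$ below is the orthogonal complement of the obstruction space of Goreac \cite{Go} and \cite{LW}, applied to a reduced system. The covariance argument in Lemma \ref{L:coer} and the use of semialgebraic growth bounds follow \cite[Lemmas 10 and 13]{LW}. The short pulses in Proposition \ref{P:red} are dual to the test targets of \cite{AGW}. Lemma \ref{L:LQ} is a version of standard linear-quadratic (LQ) theory \cite{HP,HLY}.

Section \ref{S:form} sets up the problem, and Section \ref{S:exact} proves the criterion. Section \ref{S:two} determines the least number of inputs. Section \ref{S:sol} collects the resulting procedure and its limits.

\section{Problem formulation}\label{S:form}

Let $W$ be a one-dimensional Brownian motion on $[0,\infty)$ with augmented natural filtration $(\mathcal F_t)$, and fix $T>0$. All processes are progressively measurable and square integrable on bounded time intervals. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\wt\xi=\xi-\E\xi$. For coefficients $M$ and $\bar M$, we put $\wh M=M+\bar M$. Subspaces carry the induced inner product, and $\top$ denotes the adjoint. The letter $K$ denotes constants that depend only on the coefficients and $T$.

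\subsection{The agents' LQ Nash game}

The regulator chooses $u_0$, and Agent $i$ chooses $u_i$ for $1\le i\le N$. The control $u_i$ takes values in $\R^{m_i}$. The $\R^n$-valued state satisfies
\begin{equation}\label{state}
\mathrm dx=\Big\{Ax+\bar A\E x+\sum_{i=0}^N(B_iu_i+\bar B_i\E u_i)\Big\}\dd t
+\Big\{Cx+\bar C\E x+\sum_{i=0}^N(D_iu_i+\bar D_i\E u_i)\Big\}\dd W .
\end{equation}
Agent $i$ minimizes
\begin{align*}
J_i={}&\E\ip{H_ix(T)}{x(T)}+\ip{\bar H_i\E x(T)}{\E x(T)}\\
&+\E\int_0^T\big[\ip{Q_ix}{x}+\ip{\bar Q_i\E x}{\E x}+\ip{R_iu_i}{u_i}+\ip{\bar R_i\E u_i}{\E u_i}\big]\dd t .
\end{align*}
All coefficients are constant matrices, and the weights are symmetric. The first-order conditions are, for $1\le i\le N$,
\begin{equation}\label{ham}
\left\{\begin{aligned}
&\mathrm dy_i=-\{A^\top y_i+\bar A^\top\E y_i+C^\top z_i+\bar C^\top\E z_i+Q_ix+\bar Q_i\E x\}\dd t+z_i\dd W,\\
&0=R_iu_i+\bar R_i\E u_i+B_i^\top y_i+\bar B_i^\top\E y_i+D_i^\top z_i+\bar D_i^\top\E z_i,\\
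&y_i(T)=H_ix(T)+\bar H_i\E x(T).
\end{aligned}\right.
\end{equation}
The MF-GBCS is the system \eqref{state}--\eqref{ham}. For comparison, we list the assumptions of \cite{CY}, with $1\le i\le N$. \emph{None of them is in force unless stated.}
\begin{itemize}
\item[(H1)] $H_i,\wh H_i,Q_i,\wh Q_i\ge0$ and $R_i,\wh R_i>0$.
\item[(H2)] $R_i$ and $\wh R_i$ are invertible.
\item[(H3)] Given $x(0)$ and $u_0$, the MF-GBCS has at most one solution.
\item[(H4)] $\Rank D_0=\Rank\wh D_0=n$.
\end{itemize}
Under (H1), solutions correspond exactly to open-loop Nash equilibria \cite[Theorem 2.2]{CY}. Under (H2), eliminating $u_1,\dots,u_N$ gives the system studied in \cite{CY}.

\subsection{The regulator's controllability problem}

We use the notion of controllability of \cite{CY}.

\begin{definition}
The MF-GBCS is \emph{exactly controllable} on $[0,T]$ if, for all $x_0\in\R^n$ and $\xi\in L^2(\mathcal F_T;\R^n)$, it has a solution, for some $u_0$, with $x(0)=x_0$ and $x(T)=\xi$. It is \emph{terminal-controllable} if every $\xi$ is reached from some $x_0$. It is \emph{null-controllable} if $0$ is reached from every $x_0$.
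\end{definition}

By linearity, the first property is the conjunction of the other two.

Put $\nu=(1+N)n$. Let $\cE\subset(\R^\nu)^3$ be the subspace of all triples $(Y,b,Z)$ of the form
\begin{gather*}
Y=(x,y_1,\dots,y_N),\qquad Z=\Big(Cx+\sum_{i=0}^ND_iu_i,\ z_1,\dots,z_N\Big),\\
b=\Big(Ax+\sum_{i=0}^NB_iu_i,\ \big(-A^\top y_i-C^\top z_i-Q_ix\big)_{1\le i\le N}\Big),
\end{gather*}
where the vectors involved satisfy $R_iu_i+B_i^\top y_i+D_i^\top z_i=0$ for $1\le i\le N$. Let $Lx=(x,H_1x,\dots,H_Nx)$. Define $\wh\cE$ and $\wh L$ in the same way from the coefficients with hats.

A \emph{trajectory with target} $\xi$ is an It\^o process $\mathrm dY=b\dd t+Z\dd W$ on $[0,T]$ such that
\[
(\E Y,\E b,\E Z)\in\wh\cE\ \text{ and }\ (\wt Y,\wt b,\wt Z)\in\cE\ \text{ a.e.},\qquad Y(T)=\wh L\E\xi+L\wt\xi .
\]
Every solution of the MF-GBCS gives a trajectory with target $x(T)$. Every trajectory arises in this way, since $\E u_i$ and $\wt u_i$ can be chosen as linear functions of the two triples.

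\section{Exact controllability of the MF-GBCS}\label{S:exact}

\subsection{Reduced system and three conditions}

A \emph{pair} means two subspaces $(\wh U,U)$ of $\R^\nu$. A trajectory \emph{lies in the pair} if $\E Y(t)\in\wh U$ and $\wt Y(t)\in U$ for all $t$. Given a pair, put $\wh V_0=V_0=\{0\}$ and
\begin{equation}\label{V}
\begin{aligned}
V_{j+1}&=\{b\in U:(y,b,z)\in\cE\text{ for some }y\in V_j,\ z\in V_j\},\\
\wh V_{j+1}&=\{b\in\wh U:(y,b,z)\in\wh\cE\text{ for some }y\in\wh V_j,\ z\in V_j\}.
\end{aligned}
\end{equation}
These spaces increase and reach their limits $V,\wh V$ within $2\nu$ steps. Define the subspaces
\[
\Gamma=\{(y,z):\cE\text{ meets }\{y\}\times U\times(z+V)\},\quad
\wh\Gamma=\{(y,z):\wh\cE\text{ meets }\{y\}\times\wh U\times(z+V)\}.
\]
We call the pair \emph{regular} if $U\times U\subset\Gamma$ and $\wh U\times U\subset\wh\Gamma$. Regular pairs are the fixed points of the map
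\begin{equation}\label{iter}
(\wh U,U)\mapsto\Big(\{y\in\wh U:(y,0)\in\wh\Gamma\},\ \{y\in U:(y,0)\in\Gamma,\ (0,y)\in\Gamma\cap\wh\Gamma\}\Big).
\end{equation}
This map preserves inclusions and never enlarges a pair. Iterating it from $(\R^\nu,\R^\nu)$ therefore gives the \emph{largest regular pair} within $2\nu$ steps.

We call a pair \emph{viable} if there are linear maps such that
\begin{equation}\label{param}
\begin{aligned}
\wh\cE\cap(\wh U\times\wh U\times U)&=\{(y,\bA_1y+\bB_1w,\bC_1y+\bD_1w):y\in\wh U,\ w\in\R^{d_1}\},\\
\cE\cap(U\times U\times U)&=\{(y,\bA_2y+\bB_2w,\bC_2y+\bD_2w):y\in U,\ w\in\R^{d_2}\}.
\end{aligned}
\end{equation}
Equivalently, the first projections of the left-hand sides are $\wh U$ and $U$. Regular pairs are viable, and a viable pair is regular if and only if
\begin{equation}\label{reg}
V+\im\bD_1=V+\im\bD_2=U .
\end{equation}

Fix a viable pair and any representation \eqref{param}. Put $\bA=\diag(\bA_1,\bA_2)$, define $\bB,\bC,\bD$ likewise, and let $\bV=\wh V\times V$. For $p=(p_1,p_2)\in\wh U\times U$ and $\rho=(\rho_1,\rho_2)\in U\times U$, we always write
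\[
o=\bB^\top p+\bD^\top\rho,\qquad X=(\wh L^\top p_1,\ L^\top p_2).
\]
Note the identity
\begin{equation}\label{id}
\ip{\bA y+\bB w}{p}+\ip{\bC y+\bD w}{\rho}=\ip{y}{\bA^\top p+\bC^\top\rho}+\ip{w}{o}.
\end{equation}
The letter $S$ denotes a symmetric operator $\diag(S_1,S_2)$ on $\wh U\times U$, and $S^\circ=\diag(S_2,S_2)$. Consider the quadratic form
\[
\cL_\lambda[S](p,\rho)=\ip{S^\circ\rho}{\rho}-2\ip{Sp}{\bA^\top p+\bC^\top\rho}-\lambda\ip{Sp}{p}.
\]
For a regular pair and large $\lambda$, there is a largest $S$ with $|o|^2+\cL_\lambda[S]\ge0$ for all $(p,\rho)$; see Subsection \ref{S:ric}. Denote it by $\Sigma_\lambda$, and define
\begin{align*}
\alpha(\lambda)=\inf\big\{a\ge0:\ &\text{there is }S\text{ with }\lambda|X|^2\le a|o|^2+\cL_\lambda[S]\text{ for all }(p,\rho)\big\},\\
\beta(\lambda)=\inf\big\{a\ge0:\ &\lambda|X|^2\le a\big(|o|^2+\rho^*\Sigma_\lambda^\circ\rho\big)\text{ for all complex }\zeta,p,\rho\\
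&\text{with }\re\zeta=\lambda/2\text{ and }(\zeta+\bA^\top)p+\bC^\top\rho=0\big\}.
\end{align*}
Our criterion consists of the following conditions on the largest regular pair.
\begin{itemize}
\item[(C1)] $\im\wh L\subset\wh U$ and $\im L\subset U$.
\item[(C2)] $\begin{pmatrix}I_n&0_{n\times Nn}\end{pmatrix}\wh V=\R^n$.
\item[(C3)] $\limsup_{\lambda\to\infty}\alpha(\lambda)<\infty$ and $\lim_{\lambda\to\infty}\beta(\lambda)=0$.
\end{itemize}

We will use two facts from real algebraic geometry \cite{BCR}. First, by the Tarski--Seidenberg theorem, first-order formulas over the real field define semialgebraic sets, and first-order sentences with rational coefficients are decidable. Second, a semialgebraic function $f$ on a half-line has a convergent Puiseux expansion at infinity. Thus $f$ is eventually smooth. Either it eventually vanishes, or $f(\lambda)\sim a\lambda^\gamma$ and $\lambda f'/f\to\gamma$ for some $a\ne0$ and some $\gamma$.

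\subsection{Dual system and observability inequality}

Consider a viable pair. A \emph{dual solution} is a solution of
\begin{equation}\label{dual}
\mathrm dp=-(\bA^\top p+\bC^\top\rho)\dd t+(0,\rho_1+\rho_2)\dd W
\end{equation}
in which $p_1,\rho_1$ are deterministic and $p_2,\rho_2$ have mean zero. We view \eqref{dual} as a forward equation with input $\rho$ and observation $o$. It\^o's formula gives
\begin{equation}\label{ito}
\frac{\mathrm d}{\mathrm dt}\E\ip{Sp}{p}=\E\,\cL_0[S](p,\rho).
\end{equation}
A solution that starts at time $t$ with $p(t)=0$ is said to \emph{start from rest}. It is extended by zero to $[0,t]$.

Dual solutions can be moved in time. Let $t,t'>0$, and let $O:L^2(\mathcal F_t)\to L^2(\mathcal F_{t'})$ be a surjective linear isometry with $O1=1$. Such maps exist because both spaces are separable and infinite-dimensional. The space $L^2(\mathcal F_{t+h})$ is the tensor product of $L^2(\mathcal F_t)$ with the $L^2$ space of the increments of $W$ on $[t,t+h]$. The tensor product of $O$ with the time shift of the increments preserves adaptedness, expectations and inner products. It also commutes with time integrals and It\^o integrals, as one checks on elementary processes. Hence it maps dual solutions starting at $t$ bijectively to those starting at $t'$. We call this operation \emph{transport}.

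\begin{lemma}\label{L:dual}
Let the pair be viable and satisfy {\rm(C1)}.
\begin{enumerate}[(i).]
\item Every $\xi$ is the target of a trajectory lying in the pair if and only if, for some $K$,
\begin{equation}\label{O}
\E|X(T)|^2\le K\int_0^T\E|o|^2\dd t\quad\text{for all dual solutions with }p(0)=0 .
\end{equation}
\item A vector $y\in\wh U$ is the initial value of a trajectory lying in the pair with target $0$ if and only if $\ip{y}{p_1(0)}^2$ is bounded by a constant times $\int_0^T\E|o|^2\dd t$ for all dual solutions.
\end{enumerate}
\end{lemma}

\begin{proof}
For a trajectory lying in the pair, uniqueness of the semimartingale decomposition gives $\E b\in\wh U$ and $\wt b,Z\in U$. So these trajectories are described, with $\mathbf y=(\E Y,\wt Y)$, by the forward system
\[
(\E b,\wt b)=\bA\mathbf y+\bB w,\qquad(\E Z,\wt Z)=\bC\mathbf y+\bD w,\qquad\mathbf y(0)=(y,0),
\]
and the condition $\mathbf y(T)=(\wh L\E\xi,L\wt\xi)$. Here $w_1$ is deterministic and $w_2$ has mean zero. By \eqref{id} and It\^o's formula,
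\begin{equation}\label{pair}
\E\ip{\mathbf y(T)}{p(T)}=\E\ip{\mathbf y(t)}{p(t)}+\int_t^T\E\ip{w}{o}\dd s .
\end{equation}
Mean-field BSDEs with Lipschitz generators are uniquely solvable in $L^2$ \cite{BLP}. Thus each square-integrable $p(T)$ with deterministic first and centered second component determines one dual solution. By \eqref{pair}, the adjoint of $(y,w)\mapsto\mathbf y(T)$ is $p(T)\mapsto(p_1(0),o)$.

Douglas' lemma \cite{Do} states that bounded Hilbert space operators satisfy $\im F\subset\im G$ if and only if $\|F^*\cdot\|$ is bounded by a constant times $\|G^*\cdot\|$. This gives (ii). It also gives (i) with arbitrary $p_1(0)$ and the additional term $K|p_1(0)|^2$ on the right. That inequality is equivalent to \eqref{O}, as one sees by subtracting the solution with the same initial value and zero input.
\end{proof}

\begin{lemma}\label{L:silent}
For a viable pair, there is a block-diagonal $\Theta^0$ such that dual solutions with $\rho=\Theta^0p$ that start in $\bV^\perp$ stay there and have $o=0$.
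\end{lemma}

\begin{proof}
Let $p\perp\bV$. By \eqref{V}, the functional $(y,w)\mapsto\ip{\bA y+\bB w}{p}$, with $y\in\bV$, vanishes whenever $\bC y+\bD w\in V\times V$. Hence it equals $-\ip{\bC y+\bD w}{\rho}$ for some $\rho\perp V\times V$. By \eqref{id}, $o=0$ and $\bA^\top p+\bC^\top\rho\perp\bV$. Choose $\rho$ linearly in $p$, block by block, and extend this map by zero on $\bV$.
\end{proof}

\begin{proposition}\label{P:red}
Suppose that the MF-GBCS is terminal-controllable. Then the largest regular pair satisfies {\rm(C1)}, and every trajectory lies in it. Moreover, for each $q\in\R^n$, both $\cE$ and $\wh\cE$ contain a triple of the form $(0,b,Lq)$.
\end{proposition}

\begin{proof}
We work with the smallest pair in which all trajectories lie. The terminal values show that it satisfies (C1). The first projections of the left-hand sides of \eqref{param} contain $\E Y(t)$ and $\wt Y(t)$ for almost all $t$, hence for all $t$ by continuity. By minimality the pair is viable. Thus \eqref{O} holds.

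Fix $i\in\{1,2\}$, $t\in(0,T]$ and $r\in U$ with $\bD_i^\top r=0$. If $i=1$, let $\chi=1$. If $i=2$, let $\chi\in L^2(\mathcal F_{t/2})$ be centered with unit norm. For $\varepsilon<t/2$, start from rest at $t-\varepsilon$, and use $\rho_i=\varepsilon^{-1/2}\chi r$ and $\rho_{3-i}=0$ up to time $t$. On this interval, $\E|p|^2$ is bounded uniformly in $\varepsilon$, and $o=\bB^\top p$. Therefore
\[
\int_0^t\E|o|^2\dd s=O(\varepsilon),\qquad p(t)=(0,\eta_\varepsilon r)+O(\sqrt\varepsilon)\ \text{ in }L^2,
\]
where $\eta_\varepsilon=\varepsilon^{-1/2}\chi\,(W(t)-W(t-\varepsilon))$ is centered with unit norm. For $t=T$, \eqref{O} yields $L^\top r=0$. Hence $\im L\subset\im\bD_i$, which proves the last assertion.

Now suppose also that $r\perp V$, and let $t<T$. Let $\phi$ solve
\[
\mathrm d\phi=-(\bA_2^\top+\bC_2^\top\Theta^0_2)\phi\dd s+\Theta^0_2\phi\dd W,\qquad\phi(t)=r .
\]
This process is independent of $\mathcal F_t$. By Lemma \ref{L:silent}, $(0,\eta\phi)$ is a dual solution with $o=0$ for every centered $\eta\in L^2(\mathcal F_t)$. Continue the above $p$ on $[t,T]$ with the feedback $\Theta^0$. It differs from $(0,\eta_\varepsilon\phi)$ by $O(\sqrt\varepsilon)$, so \eqref{O} gives $L^\top\phi(T)=0$. Then \eqref{pair} gives $\E[\eta\ip{r}{\wt Y(t)}]=0$ for all centered $\eta$, all $t\in(0,T)$ and all trajectories. By minimality, $r=0$. This proves \eqref{reg}. So the pair is regular, and it is contained in the largest regular pair.
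\end{proof}

\subsection{Discounted Riccati equation and null-controllability}\label{S:ric}

In this subsection and the next, the pair is regular and satisfies (C1). Put
\[
\|f\|_{\lambda,t}^2=\int_t^\infty e^{-\lambda(s-t)}\E|f(s)|^2\dd s .
\]
Let $\cS_{\lambda,t}$ consist of the dual solutions on $[t,\infty)$ with $\|\rho\|_{\lambda,t}<\infty$. Let $\cS^0_{\lambda,t}$ consist of those that start from rest. For large $\lambda$, \eqref{ito} implies that, on $\cS_{\lambda,t}$,
\begin{gather}
\lambda\|p\|^2_{\lambda,t}\le K\big(\E|p(t)|^2+\|\rho\|_{\lambda,t}^2\big),\label{apriori}\\
\int_t^\infty e^{-\lambda(s-t)}\E\,\cL_\lambda[S](p,\rho)\dd s=-\E\ip{Sp(t)}{p(t)}.\label{energy}
\end{gather}

\begin{lemma}\label{L:LQ}
Let $t>0$, and let $\lambda$ be as above. Let $q$ be the sum of a quadratic form in $(p_1,\rho_1)$ and one in $(p_2,\rho_2)$, and put $\mathcal Q=\int_t^\infty e^{-\lambda(s-t)}\E q\dd s$. Suppose that $\mathcal Q\ge\delta\|\rho\|^2_{\lambda,t}$ on $\cS^0_{\lambda,t}$ for some $\delta>0$. Then there is a largest $S$ with $q+\cL_\lambda[S]\ge0$. For this $S$,
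\[
q+\cL_\lambda[S]=\ip{\mathbf R(\rho-\Theta p)}{\rho-\Theta p},
\]
with block-diagonal $\mathbf R>0$ and $\Theta$. Given $p(t)$, the feedback $\rho=\Theta p$ defines an element of $\cS_{\lambda,t}$ that minimizes $\mathcal Q$. The minimum is $\E\ip{Sp(t)}{p(t)}$.
\end{lemma}

\begin{proof}
The form $\mathcal Q$ is bounded in $(p(t),\rho)$ and coercive in $\rho$. So its minimum is attained and is a bounded quadratic form in $p(t)$. By transport, this form is invariant under all orthogonal maps of the centered subspace of $L^2(\mathcal F_t)$. Invariance under $-I$ excludes cross terms between $p_1$ and $p_2$. Moreover, only scalars commute with all orthogonal maps. Hence the minimum equals $\E\ip{Sp(t)}{p(t)}$ for a block-diagonal $S$. By transport, $S$ is independent of $t>0$.

Take a centered $\eta\in L^2(\mathcal F_t)$ with unit norm, and fixed vectors $p_i,\rho_i$. Start at $(p_1,\eta p_2)$, use the input $(\rho_1,\eta\rho_2)$ on $[t,t+h]$, and continue optimally. Comparing with the minimum and letting $h\downarrow0$, we obtain $q+\cL_\lambda[S]\ge0$ from \eqref{ito}. By \eqref{energy}, every other solution of this inequality is at most $S$.

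The same argument applies to $q-\frac\delta2|\rho|^2$, whose minimum is no larger. Setting $p=0$ in the resulting inequality gives $q(0,\rho)+\ip{S^\circ\rho}{\rho}\ge\frac\delta2|\rho|^2$. We may therefore complete the square:
\[
q+\cL_\lambda[S]=\ip{\mathbf R(\rho-\Theta p)}{\rho-\Theta p}+\ip{Pp}{p},\qquad\mathbf R>0,\quad P\ge0 .
\]
By \eqref{energy}, both terms vanish along a minimizer. Since $p(t)$ is arbitrary and $p$ is continuous, $P=0$.
\end{proof}

\begin{lemma}\label{L:coer}
For large $\lambda$ and $t>0$, the form $q=|o|^2$ satisfies the hypothesis of Lemma \ref{L:LQ}. The number $\alpha(\lambda)$ is finite, and it is the least constant such that
\begin{equation}\label{alpha}
\lambda\|X\|^2_{\lambda,t}\le\alpha(\lambda)\|o\|^2_{\lambda,t}\quad\text{on }\cS^0_{\lambda,t}.
\end{equation}
Moreover, $\|p\|^2_{\lambda,t}\le\lambda^\ell\|o\|^2_{\lambda,t}$ on $\cS^0_{\lambda,t}$, with $\ell$ independent of $\lambda$.
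\end{lemma}

\begin{proof}
Suppose that the first assertion fails for some $\lambda$. Then there is a sequence in $\cS^0_{\lambda,t}$ with $\|(p,\rho)\|_{\lambda,t}=1$ and $\|o\|_{\lambda,t}\to0$. Along a subsequence, the discounted second-moment matrices converge to the covariance of a nonzero centered Gaussian vector. Denote this vector again by $(p,\rho)$. It satisfies $o=0$ and, by \eqref{energy}, $\E\cL_\lambda[S](p,\rho)=0$ for all $S$.

Let $V'=\{y\in U:\ip{y}{p_2}=0\text{ a.s.}\}$. Taking $S=\diag(0,yy^\top)$ with $y\in V'$ shows that $\rho_1,\rho_2\perp V'$. Next, suppose that $y\in V'$ and $\bC_2y+\bD_2w\in V'$, and put $b=\bA_2y+\bB_2w$. By \eqref{id},
\[
\ip{b}{p_2}=\ip{y}{\bA_2^\top p_2+\bC_2^\top\rho_2}.
\]
Taking $S=\diag(0,yb^\top+by^\top)$ now gives $\E\ip{b}{p_2}^2=0$, that is, $b\in V'$. By \eqref{V}, $V\subset V'$. Thus $\rho\in(V\times V)^\perp$, where $\bD^\top$ is injective by \eqref{reg}. Since $o=0$, we get $|\rho|\le K|p|$. Finally, $S=I$ gives $\lambda\E|p|^2\le K\E|p|^2$. This is impossible for $\lambda>K$.

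Let $F$ be block-diagonal. The least constant $a_F$ with $\|Fp\|^2_{\lambda,t}\le a_F\|o\|^2_{\lambda,t}$ on $\cS^0_{\lambda,t}$ is now known to be finite. For $a>a_F$, Lemma \ref{L:LQ} applies to $a|o|^2-|Fp|^2$ and gives an $S$ with $|Fp|^2\le a|o|^2+\cL_\lambda[S]$. Conversely, if such an $S$ exists for some $a\ge0$, then $a\ge a_F$ by \eqref{energy}. This identifies $\alpha$. For $F=I$, it shows that $a_F$ is semialgebraic in $\lambda$, hence polynomially bounded.
\end{proof}

In particular, $\Sigma_\lambda$ exists and solves the algebraic Riccati equation
\begin{equation}\label{ric}
|o|^2+\cL_\lambda[\Sigma_\lambda]=\ip{\mathbf R_\lambda(\rho-\Theta_\lambda p)}{\rho-\Theta_\lambda p},\qquad\mathbf R_\lambda>0.
\end{equation}
Both $\Sigma_\lambda$ and $\Theta_\lambda$ are semialgebraic in $\lambda$. The description of $\Sigma_\lambda$ as a minimum shows that it is nonnegative and nonincreasing in $\lambda$. Comparison with zero input gives $\Sigma_\lambda=O(1/\lambda)$.

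\begin{proposition}\label{P:null}
For large $\lambda$, we have $\im\Sigma_\lambda=\bV$. There is $c>0$ such that, for large $\lambda$, all $t\ge0$ and all dual solutions on $[t,t+c/\lambda]$,
\begin{equation}\label{short}
\E\ip{\Sigma_\lambda p(t)}{p(t)}\le\int_t^{t+c/\lambda}\E|o|^2\dd s .
\end{equation}
The initial values of the trajectories lying in the pair with target $0$ form the space $\wh V$.
\end{proposition}

\begin{proof}
For large $\lambda$, the solutions of Lemma \ref{L:silent} belong to $\cS_{\lambda,t}$. Hence $\bV^\perp\subset\ker\Sigma_\lambda$. Conversely, let $p\in\ker\Sigma_\lambda$ and $\rho=\Theta_\lambda p$. The form \eqref{ric} and its gradient vanish at $(p,\rho)$. This gives
\[
o=0,\qquad\Sigma_\lambda^\circ\rho=0,\qquad\Sigma_\lambda(\bA^\top p+\bC^\top\rho)=0 .
\]
By \eqref{id}, the conditions $y\in\im\Sigma_\lambda$ and $\bC y+\bD w\in\im\Sigma_\lambda^\circ$ therefore imply $\bA y+\bB w\in\im\Sigma_\lambda$. Induction in \eqref{V} yields $\bV\subset\im\Sigma_\lambda$.

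On $\bV$, the operator $-\lambda\Sigma_\lambda^{-1/2}\Sigma_\lambda'\Sigma_\lambda^{-1/2}$ is nonnegative. Its trace is $-\lambda(\log\det\Sigma_\lambda|_{\bV})'$, which is bounded because the determinant is semialgebraic. Hence $-\lambda\Sigma_\lambda'\le c\Sigma_\lambda$ for some $c>0$ and all large $\lambda$. Put $\mu(s)=c/(t+c/\lambda-s)$, so that $\mu(t)=\lambda$ and $\mu'=\mu^2/c$. By \eqref{ito},
\[
\frac{\mathrm d}{\mathrm ds}\E\ip{\Sigma_{\mu}p}{p}\ge\E\,\cL_\mu[\Sigma_\mu](p,\rho)\ge-\E|o|^2 .
\]
Integrating and using $\Sigma_\mu\to0$ gives \eqref{short}.

By \eqref{short} with $c/\lambda\le T$, every $y\in\wh V$ satisfies the condition in Lemma \ref{L:dual}(ii). By Lemma \ref{L:silent}, no other $y$ does.
\end{proof}

We next interpret $\beta$. For a centered $\eta$ with unit norm, put $\Lambda_\eta X=(X_1,\E[\eta X_2])$.

\begin{lemma}\label{L:beta}
Let $\lambda$ be large, $t>0$, and let $\eta\in L^2(\mathcal F_t)$ be centered with unit norm. If $a\ge0$ and $\lambda\|\Lambda_\eta X\|^2_{\lambda,t}\le a\|o\|^2_{\lambda,t}$ on $\cS^0_{\lambda,t}$, then $\beta(\lambda)\le a$. In particular, $\beta(\lambda)\le\alpha(\lambda)<\infty$. Moreover,
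\begin{equation}\label{beta}
\lambda\|\E_tX\|^2_{\lambda,t}\le\beta(\lambda)\|o\|^2_{\lambda,t}\quad\text{on }\cS^0_{\lambda,t}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscripts of the norms. For a solution in $\cS^0_{\lambda,t}$, put $\pi=\E_tp$ and $\sigma=\E_t\rho$. Then
\begin{equation}\label{ode}
\pi'=-(\bA^\top\pi+\bC^\top\sigma),\qquad\pi(t)=0 .
\end{equation}
By \eqref{energy}, $\|o\|^2$ is the discounted expected integral of the form \eqref{ric}. This integral splits orthogonally between $(\pi,\sigma)$ and $(p-\pi,\rho-\sigma)$. Integrating the first part by parts with \eqref{ode}, we find
\begin{equation}\label{split}
\|o\|^2=\|\bB^\top\pi+\bD^\top\sigma\|^2+\|(\Sigma_\lambda^\circ)^{1/2}\sigma\|^2+\|\mathbf R_\lambda^{1/2}(\rho-\sigma-\Theta_\lambda(p-\pi))\|^2 .
\end{equation}
Drop the last term and apply Plancherel's theorem on the line $\re\zeta=\lambda/2$. This proves \eqref{beta} whenever $\beta(\lambda)$ is finite.

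Now take a deterministic $\sigma^0$ of finite norm, and let $\pi^0$ be the corresponding solution of \eqref{ode}. Put $\sigma=(\sigma^0_1,\eta\sigma^0_2)$ and $\pi=(\pi_1^0,\eta\pi_2^0)$. Solve \eqref{dual} from rest with $\rho=\sigma+\Theta_\lambda(p-\pi)$. Then $p-\pi=(0,v)$ with $\E_tv=0$. The matrix $\E[vv^\top]$ solves the closed-loop second-moment equation with forcing $\sigma^0_1\sigma_1^{0\top}+\sigma^0_2\sigma_2^{0\top}$. The unforced solutions are integrable against $e^{-\lambda s}$ by Lemma \ref{L:LQ}. By variation of constants, so is $\E[vv^\top]$. Thus our solution belongs to $\cS^0_{\lambda,t}$, and the last term of \eqref{split} vanishes. The hypothesis gives
\[
\lambda\|(\wh L^\top\pi_1^0,L^\top\pi_2^0)\|^2\le a\big(\|\bB^\top\pi^0+\bD^\top\sigma^0\|^2+\|(\Sigma_\lambda^\circ)^{1/2}\sigma^0\|^2\big).
\]
This extends to complex $\sigma^0$. For $\re\zeta=\lambda/2$ and a complex vector $\rho$, take $\sigma^0(s)=e^{\zeta(s-t)}\rho$ on $[t,t+h]$, and zero afterwards. Divide by $h$ and let $h\to\infty$. The transient terms disappear because $\lambda/2>\|\bA\|$. The limit is the inequality in the definition of $\beta$.
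\end{proof}

\subsection{Frequency-type criterion for the observability inequality}

To pass from time averages to the fixed time $T$, we need two estimates whose constants do not depend on the characteristic roots.

\begin{lemma}\label{L:exp}
Let $f$ solve a scalar homogeneous linear differential equation of order $d$ with constant complex coefficients. There is a constant $K_d$, depending only on $d$, with the following properties.
\begin{enumerate}[(i).]
\item $|f(t)|\le K_dh^{-1}\int_{t-h}^{t+h}|f|$ for all $t$ and all $h>0$.
\item If the characteristic roots are $-\omega_1,\dots,-\omega_d$ and $b_j=\re\omega_j>0$, then
\[
|f(s)|^2\le K_d\sum_{j=1}^db_je^{-b_js}\int_0^\infty|f|^2,\qquad s\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the $L^1$ case of the inequality of Borwein and Erd\'elyi \cite{BE}, which holds in every $d$-dimensional shift-invariant space of continuous functions.

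For (ii), order the roots so that $b_1\ge\dots\ge b_d$. The Takenaka--Malmquist functions $f_j$, whose Laplace transforms are
\[
\frac{\sqrt{2b_j}}{\zeta+\omega_j}\prod_{i<j}\Big(1-\frac{2b_i}{\zeta+\omega_i}\Big),
\]
form an orthonormal basis of the solution space in $L^2(0,\infty)$. The $i$th factor of the product acts as $g\mapsto g-2b_ie^{-\omega_i\,\cdot}*g$. It multiplies $\sup_se^{b_js/2}|g(s)|$ by at most $1+2b_i/(b_i-b_j/2)\le5$. Hence $|f_j(s)|^2\le2\cdot25^{j-1}b_je^{-b_js}$. Expand $f$ in this basis and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{P:freq}
For a regular pair satisfying {\rm(C1)}, the inequality \eqref{O} holds if and only if {\rm(C3)} holds.
\end{proposition}

\begin{proof}
(Necessity). Fix a centered $\eta\in L^2(\mathcal F_{T/2})$ with unit norm. By \eqref{O} and the Riesz theorem, there is a square-integrable matrix process $w$ such that $\Lambda_\eta X(T)=\int_0^T\E[wo]\dd t$ whenever $p(0)=0$. For $0<h\le T/2$, put $\varepsilon(h)=\int_{T-h}^T\E|w|^2\dd t$. This tends to $0$ with $h$.

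Consider a solution that starts from rest at $t'\ge T/2$, and let $0<s-t'\le h$. Transport it to the interval $[T-(s-t'),T]$ by an isometry that fixes $1$ and $\eta$. We obtain
\[
\E|X(s)|^2\le K\int_{t'}^s\E|o|^2,\qquad|\Lambda_\eta X(s)|^2\le\varepsilon(h)\int_{t'}^s\E|o|^2 .
\]
Now take any solution in $\cS^0_{\lambda,T/2}$, any $s>T/2$, and $t'=\max(s-h,T/2)$. On $[t',s]$, split the solution into one with zero input and one starting from rest. This gives
\begin{align*}
\E|X(s)|^2&\le K\int_{s-h}^s\E|o|^2+K\E|p(s-h)|^2,\\
|\Lambda_\eta X(s)|^2&\le4\varepsilon(h)\int_{s-h}^s\E|o|^2+K\E|p(s-h)|^2 .
\end{align*}
Integrate against $\lambda e^{-\lambda(s-T/2)}\dd s$. Lemmas \ref{L:coer} and \ref{L:beta} yield
\[
\alpha(\lambda)\le K+K\lambda^{\ell+1}e^{-\lambda h},\qquad\beta(\lambda)\le4\varepsilon(h)+K\lambda^{\ell+1}e^{-\lambda h}.
\]
Letting first $\lambda\to\infty$ and then $h\to0$ proves (C3).

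(Sufficiency). Since $\beta$ is semialgebraic, (C3) implies $\beta(\lambda)\le K\lambda^{-2\delta}$ for some $\delta>0$ and all large $\lambda$. Let $p(0)=0$. Both sides of \eqref{O} are continuous in $\rho$, so we may assume that $\rho$ vanishes near $T$. Extend $\rho$ by zero after $T$.

{\bf Step 1: decomposition.} With $c$ from \eqref{short}, put
\[
t_k=T-2^{-k},\qquad\lambda_k=c\,2^{k+1},\qquad a_k=\Big(\int_{t_k}^{t_{k+2}}\E|o|^2\dd t\Big)^{1/2},\qquad k\ge k_0 .
\]
Here $k_0$ is fixed, independently of $\rho$, so that $t_{k_0}>0$ and the preceding results apply to $\lambda\ge\lambda_{k_0}$. Note that $\sum_ka_k^2\le2\int_0^T\E|o|^2\dd t$.

Let $p^k$ agree with $p$ up to time $t_k$ and follow the feedback $\Theta_{\lambda_k}$ afterwards. Denote its input and outputs by $\rho^k,o^k,X^k$. By Lemma \ref{L:LQ} and \eqref{short},
\[
\|o^k\|^2_{\lambda_k,t_k}=\E\ip{\Sigma_{\lambda_k}p(t_k)}{p(t_k)}\le\int_{t_k}^{t_{k+1}}\E|o|^2\dd t .
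\]
Write $\mu=\lambda_{k+1}$. Then $p^{k+1}-p^k$ belongs to $\cS^0_{\mu,t_k}$, and $\|o^{k+1}-o^k\|_{\mu,t_k}\le2a_k$. Put $\Delta_k=X^{k+1}-X^k$. By \eqref{alpha} and \eqref{beta},
\begin{equation}\label{avg}
\mu\|\Delta_k\|^2_{\mu,t_k}\le Ka_k^2,\qquad\mu\|\E_{t_k}\Delta_k\|^2_{\mu,t_k}\le K2^{-2\delta k}a_k^2 .
\end{equation}

{\bf Step 2: values at time $T$.} On $[t_{k+1},\infty)$, the process $(p^k,p^{k+1})$ solves a homogeneous linear SDE with constant coefficients, in dimension at most $4\nu$. Hence the expectation of any fixed quadratic form in this process solves a constant-coefficient differential equation of order at most $16\nu^2$. The same holds for $\E_{t_k}(p^k,p^{k+1})$. The discount factor in \eqref{avg} is at least $e^{-6c}$ on $[t_{k+1},T+2^{-k-1}]$. So Lemma \ref{L:exp}(i), with $h=2^{-k-1}$, gives
\begin{equation}\label{point}
\E|\Delta_k(T)|^2\le Ka_k^2,\qquad\E|\E_{t_k}\Delta_k(T)|^2\le K2^{-2\delta k}a_k^2 .
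\end{equation}

For large $k$, the solution $p$ itself follows the zero feedback after $t_k$. The same argument then applies to $p-p^k$. By the optimality of $p^k$ and \eqref{apriori},
\[
\E|X(T)-X^k(T)|^2\le K\|o-o^k\|^2_{\lambda_k,t_k}\le4K\|o\|^2_{\lambda_k,t_k}\longrightarrow0 .
\]
Consequently, $X(T)=X^{k_0}(T)+\sum_{k\ge k_0}\Delta_k(T)$ in $L^2$.

To bound the first term, take $\lambda=\lambda_{k_0}$ and integrate \eqref{ric} against $e^{-\lambda t}$ over $[0,t_{k_0}]$. By \eqref{ito} and \eqref{short},
\[
\int_0^{t_{k_0}}\E|\rho-\Theta_\lambda p|^2\dd t\le K\int_0^T\E|o|^2\dd t .
\]
The process $p^{k_0}$ solves a fixed closed-loop equation, forced by $\rho-\Theta_\lambda p$ on $[0,t_{k_0}]$ and unforced afterwards. Gronwall's inequality gives $\E|X^{k_0}(T)|^2\le K\int_0^T\E|o|^2\dd t$.

{\bf Step 3: dependence on the most recent noise.} Let $F_k$ be the second diagonal block of $-(\bA^\top+\bC^\top\Theta_{\lambda_k})$. Put $r^k=\rho_1^k+\rho_2^k$ and
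\[
g_k(t,s)=L^\top\big(e^{sF_{k+1}}r^{k+1}(t)-e^{sF_k}r^k(t)\big),\qquad t\ge t_{k+1},\ s\ge0 .
\]
Variation of constants gives, for $u\ge t_{k+1}$,
\[
\Delta_k(u)-\E_{t_{k+1}}\Delta_k(u)=\Big(0,\int_{t_{k+1}}^ug_k(t,u-t)\dd W(t)\Big).
\]
By the It\^o isometry and \eqref{avg},
\begin{equation}\label{g}
\mu\int_{t_{k+1}}^\infty\int_0^\infty e^{-\mu(t+s-t_k)}\E|g_k(t,s)|^2\dd s\dd t\le Ka_k^2 .
\end{equation}

The feedback solution starting at $(0,\eta y)$, with $\eta$ centered, has conditional mean $(0,\eta e^{sF_k}y)$ after a time $s$. It has finite $\lambda_k$-discounted norm. Hence the eigenvalues of $F_k$ have real parts less than $\lambda_k/2$. Let $b_{jk}$, $1\le j\le2\dim U$, be the ordered real parts of the eigenvalues of $\mu I-\diag(F_k,F_{k+1})$. Then $b_{jk}\ge\mu/2$. For fixed $j$, these numbers are the values at $\lambda_k$ of one semialgebraic function. Therefore
\begin{equation}\label{lac}
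K^{-1}2^{\gamma_jk}\le b_{jk}\le K2^{\gamma_jk}\quad\text{for some }\gamma_j\ge1 .
\end{equation}

Let $0\le s\le2^{-k-2}$, so that $\mu s\le c$. Lemma \ref{L:exp}(ii), applied to the entries of $s\mapsto e^{-\mu s}g_k(t,s)$, gives
\[
|g_k(t,s)|^2\le K\sum_jb_{jk}e^{-b_{jk}s}\int_0^\infty e^{-\mu s'}|g_k(t,s')|^2\dd s'.
\]
For fixed $s$, the function $t\mapsto\E|g_k(t,s)|^2$ is of the type considered in Step 2. Apply Lemma \ref{L:exp}(i) to it at $t=T-s$, with $h=2^{-k-2}$. The interval of integration lies in $[t_{k+1},T+2^{-k-2}]$. Inserting the last estimate and using \eqref{g}, we obtain
\begin{equation}\label{kernel}
\big(\E|g_k(T-s,s)|^2\big)^{1/2}\le Ka_k\sum_je_{jk}(s),\qquad e_{jk}(s)=\sqrt{b_{jk}}\,e^{-b_{jk}s/2}.
\end{equation}

{\bf Step 4: summation.} Write
\[
\Delta_k(T)=\E_{t_k}\Delta_k(T)+(\E_{t_{k+2}}-\E_{t_k})\Delta_k(T)+\Big(0,\int_{t_{k+2}}^Tg_k(t,T-t)\dd W(t)\Big).
\]
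We claim that every finite sum of terms of each of the three types has $L^2$ norm at most $K(\sum_ka_k^2)^{1/2}$. For the first type, this follows from the geometric factor in \eqref{point}. Terms of the second type are orthogonal when their indices are distinct and have the same parity, so \eqref{point} suffices again.

For the third type, the It\^o isometry, Minkowski's inequality and \eqref{kernel} give the bound
\[
K\sum_j\Big\|\sum_ka_ke_{jk}\Big\|_{L^2(0,\infty)}.
\]
By \eqref{lac},
\[
\int_0^\infty e_{jk}e_{jl}\dd s=\frac{2\sqrt{b_{jk}b_{jl}}}{b_{jk}+b_{jl}}\le K2^{-|k-l|/2}.
\]
Young's convolution inequality proves the claim. Together with Step 2, this gives \eqref{O}.
\end{proof}

\subsection{Kalman-type criterion without rank assumptions}

The preceding propositions combine into our main result.

\begin{theorem}\label{T:main}
Let the coefficients be arbitrary constant matrices, with symmetric weights, and let $T>0$. The MF-GBCS \eqref{state}--\eqref{ham} is exactly controllable on $[0,T]$ if and only if the largest regular pair satisfies {\rm(C1)}, {\rm(C2)} and {\rm(C3)}. It is terminal-controllable if and only if this pair satisfies {\rm(C1)} and {\rm(C3)}. Both properties are independent of $T$, and both are decidable when the coefficients are rational.
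\end{theorem}

\begin{proof}
If (C1) and (C3) hold, Proposition \ref{P:freq} and Lemma \ref{L:dual}(i) give terminal controllability. Conversely, assume terminal controllability. By Proposition \ref{P:red}, (C1) holds and all trajectories lie in the pair. Lemma \ref{L:dual}(i) and Proposition \ref{P:freq} then give (C3). In this situation, Proposition \ref{P:null} shows that null-controllability is equivalent to (C2). This proves both equivalences.

The conditions do not involve $T$. For rational coefficients, Gaussian elimination computes \eqref{V}, \eqref{iter} and \eqref{param}, and it checks (C1) and (C2). Condition (C3) is then a first-order sentence with rational coefficients.
\end{proof}

\begin{corollary}\label{C:rank}
Assume {\rm(H2)}, and put
\[
G_1=I+\sum_{i=1}^N\wh D_i\wh R_i^{-1}\wh D_i^\top H_i,\qquad G_2=I+\sum_{i=1}^ND_iR_i^{-1}D_i^\top H_i .
\]
Terminal controllability implies $\im G_1\subset\im\wh D_0$ and $\im G_2\subset\im D_0$. Under {\rm(H4)}, conditions {\rm(C1)} and {\rm(C3)} hold automatically. Thus, if $G_1$ and $G_2$ are invertible, exact controllability is equivalent to {\rm(H4)} together with {\rm(C2)}.
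\end{corollary}

\begin{proof}
A triple $(0,b,Lq)\in\cE$ has $z_i=H_iq$ and $u_i=-R_i^{-1}D_i^\top H_iq$ for $i\ge1$. Hence $G_2q=D_0u_0$. The same computation in $\wh\cE$ gives $G_1q\in\im\wh D_0$. The inclusions now follow from Proposition \ref{P:red}.

Under (H4), every $(Y,Z)$ occurs in a triple of $\cE$ and in a triple of $\wh\cE$. So $(\R^\nu,\R^\nu)$ is regular, and $\bD$ is onto. Then $|\rho|\le K(|o|+|p|)$, and Gronwall's inequality gives \eqref{O}. Hence (C3) holds.
\end{proof}

Under (H2) and (H4), Proposition \ref{P:null} identifies $\wh V$ with the space spanned by the Kalman matrix of \cite{CY}. So Theorem \ref{T:main} contains \cite[Theorem 3.12]{CY}.

Neither half of (C3) can be dropped. For $\mathrm dx=u_0\dd t$, with one agent, $R_1=1$ and all remaining coefficients zero, (C1) and (C2) hold and $\beta=0$. Yet this system is not terminal-controllable, by Corollary \ref{C:rank}. In the next example, the condition on $\beta$ is the one that decides.

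\begin{example}\label{Ex}
Let $n=1$, $N=2$ and $0\le\theta\le\frac12$. Consider $\mathrm dx=(u_0+u_2)\dd t+(u_1+u_2)\dd W$ with
\[
J_1=\E\Big[(\theta-1)x(T)^2+\int_0^Tu_1^2\dd t\Big],\qquad J_2=\E\Big[-\theta x(T)^2+\int_0^T(x^2+u_2^2)\dd t\Big].
\]
Here (H2) holds, (H1) fails, and $D_0=0$. Our conditions are invariant under linear changes of coordinates. With $e=x+y_1+y_2$ and the free input $w=u_0+u_2-x$, the MF-GBCS becomes
\[
\mathrm de=w\dd t-y_2\dd W,\qquad\mathrm dy_1=z_1\dd W,\qquad\mathrm dy_2=(y_1+y_2-e)\dd t+z_2\dd W,
\]
with $(e,y_1,y_2)(T)=(0,\theta-1,-\theta)\xi$. For the pair $(\R^3,\R^3)$, both $V$ and $\wh V$ contain the first axis. So this pair is regular, and (C1) and (C2) hold.

The two blocks in \eqref{param} coincide. Writing $p_1+p_2=(a,v_1,v_2)$ and $\rho_1+\rho_2=(r,r_1,r_2)$, we have
\[
\mathrm da=v_2\dd t+r\dd W,\qquad\mathrm dv_1=-v_2\dd t+r_1\dd W,\qquad\mathrm dv_2=(r-v_2)\dd t+r_2\dd W .
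\]
The outputs $o$ and $X$ correspond to $(a,r_1,r_2)$ and $(\theta-1)v_1-\theta v_2$. On $\cS^0_{\lambda,t}$, \eqref{energy} gives
\[
\|r\|^2\le2\lambda\|o\|^2+\|v\|^2,\qquad\lambda\|v\|^2\le\|o\|^2+K\|v\|^2+2\|v\|\,\|r\| .
\]
Thus $\lambda\|v\|^2\le K\|o\|^2$, and $\alpha$ is bounded.

For large $\lambda$, the choice $S_1=S_2=(4\lambda)^{-1}\diag(1,-1,-1)$ satisfies $|o|^2+\cL_\lambda[S]\ge0$. So $S\le\Sigma_\lambda\le K\lambda^{-1}I$. In each block, $|o|^2+\rho^*\Sigma^\circ_\lambda\rho$ is therefore comparable to $|a|^2+|r_1|^2+|r_2|^2+|r|^2/\lambda$. The constraint in the definition of $\beta$ reads $v_1=-a$, $v_2=\zeta a$, $r=\zeta(\zeta+1)a$. Hence $\beta(\lambda)$ is comparable to
\[
\sup_{\re\zeta=\lambda/2}\lambda^2|1-\theta-\theta\zeta|^2\,|\zeta|^{-4}.
\]
This tends to zero only for $\theta=0$. So the system is exactly controllable if and only if $\theta=0$.

Even for $\theta=0$, no viable pair satisfying (C1) has $\bD_2$ onto $U$, as the reduction to a BSDE would require. Indeed, surjectivity would force $e=0$ on $U$. Viability would then force $y_2=0$, and finally $y_1=0$.
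\end{example}

\section{Regulator's control of least dimension}\label{S:two}

Under (H2) and (H4), exact controllability requires $m_0\ge n+1$ \cite[Remark 3.8]{CY}. Without (H4), the number of inputs need not grow with $n$, even if the costs are standard and equilibria are unique.

\begin{theorem}\label{T:two}
Under {\rm(H1)}, exact controllability implies $m_0\ge2$. Conversely, for every $n\ge1$ there is a game with $2n$ agents, no mean-field terms, $m_0=2$ and $\Rank D_0=1$ that satisfies {\rm(H1)} and {\rm(H3)} and is exactly controllable on every $[0,T]$.
\end{theorem}

\begin{proof}
{\bf Step 1: one input is insufficient.} Under (H1), the traces of $G_1$ and $G_2$ are at least $n$. By Corollary \ref{C:rank}, exact controllability forces $D_0\ne0$ and $\wh D_0\ne0$. If $m_0=1$, both matrices are injective. Then, in $\cE$ and in $\wh\cE$, the pair $(Y,Z)$ determines all the $u_i$, and so determines $b$ linearly. Hence every trajectory solves one fixed homogeneous linear mean-field BSDE. By uniqueness, $\xi=0$ forces $x(0)=0$, a contradiction.

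{\bf Step 2: the game.} Let $e_1,\dots,e_n$ be the standard basis, and let $\one=\sum_le_l$. Take
\[
A=\diag(1,\dots,n),\quad C=0,\quad D_0=(\one,0),\quad B_0=(0,\one),\quad u_0=(u',u'').
\]
Each agent has a scalar control, with $B_i=0$, $Q_i=0$ and $R_i=1$. Since Vandermonde matrices with distinct nodes are invertible, there are numbers $c_{jl}$ such that
\[
\psi_l(\tau):=e^{-l\tau}+\sum_{j=1}^nc_{jl}e^{j\tau}=O(\tau^n)\quad\text{as }\tau\to0,\qquad1\le l\le n .
\]
For $1\le l\le n$, set
\begin{align*}
D_l&=\one-e_l,&H_l&=\gamma I-\sum_{j\ne l}c_{jl}(e_je_l^\top+e_le_j^\top),\\
D_{n+l}&=c_{ll}e_l-Pe_l+\gamma_l\one,&H_{n+l}&=e_le_l^\top .
\end{align*}
Here $\gamma$ is so large that all $H_l\ge0$, and $P=\gamma\sum_{l\le n}D_lD_l^\top$. The number $\gamma_l$ is chosen so that the $l$th entry of $D_{n+l}$ is $1$. Then (H1) holds, and
\begin{align*}
D_lD_l^\top e^{A\tau}H_l&=\gamma D_lD_l^\top e^{A\tau}+\sum_{j\ne l}c_{jl}e^{j\tau}(e_l-\one)e_l^\top,\\
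D_{n+l}D_{n+l}^\top e^{A\tau}H_{n+l}&=e^{l\tau}D_{n+l}e_l^\top .
\end{align*}
Summing over $l$, we obtain
\begin{equation}\label{J}
\mathcal J(\tau):=e^{-A\tau}+\sum_{i=1}^{2n}D_iD_i^\top e^{A\tau}H_i=\Psi(\tau)+\one w(\tau)^\top,
\end{equation}
where $\Psi=\diag(\psi_1,\dots,\psi_n)$ and $w$ is continuous.

{\bf Step 3: the steering control.} Write $\tau=T-t$ and
\[
\xi=\E\xi+\int_0^T\varphi\dd W,\qquad u''(s)=v(s)+\int_0^s\kappa(s,t)\dd W(t),
\]
with $v$ deterministic. For the target $\xi$, \eqref{ham} gives $y_i=e^{A\tau}H_i\E_t\xi$ and $u_i=-D_i^\top e^{A\tau}H_i\varphi$. Insert these controls into \eqref{state}, with $x(0)=x_0$. By variation of constants and the stochastic Fubini theorem, $x(T)=\xi$ is equivalent to
\begin{equation}\label{match}
\E\xi=e^{AT}x_0+\int_0^Te^{A(T-s)}\one v(s)\dd s,\qquad
\mathcal J(\tau)\varphi(t)=\one u'(t)+\int_t^Te^{-A(s-t)}\one\kappa(s,t)\dd s .
\end{equation}
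The pair $(A,\one)$ is controllable, so the first equation has a solution $v$.

Let $\mathcal G(\tau)=\int_0^\tau e^{-As}\one\one^\top e^{-As}\dd s$. The first $n$ Taylor coefficients of $s\mapsto\ip{a}{e^{-As}\one}$ determine the vector $a$. Taylor expansion and rescaling therefore give the classical bound $\mathcal G(\tau)\ge K^{-1}\tau^{2n-1}I$ on $(0,T]$; compare \cite{Se}. Choose
\[
u'(t)=w(\tau)^\top\varphi(t),\qquad\kappa(s,t)=\one^\top e^{-A(s-t)}\mathcal G(\tau)^{-1}\Psi(\tau)\varphi(t).
\]
By \eqref{J}, the second equation in \eqref{match} holds. Since $\Psi(\tau)=O(\tau^n)$, we have $\int_t^T\kappa(s,t)^2\dd s\le K\tau|\varphi(t)|^2$. So $u_0$ is square integrable, and the system is exactly controllable.

{\bf Step 4: uniqueness.} Consider the difference of two solutions with the same $x_0$ and $u_0$, and let $\xi$ be its terminal state. By \eqref{match}, $\E\xi=0$ and $\mathcal J(\tau)\varphi(t)=0$ a.e. The function $\det\mathcal J$ is analytic. It is not identically zero, because $\mathcal J(\tau)e^{A\tau}\to I$ as $\tau\to-\infty$. Thus $\varphi=0$ and $\xi=0$. It follows that $y_i$, $z_i$, $u_i$ and $x$ all vanish, which proves (H3).
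\end{proof}

\section{Solution of the two-layer problem}\label{S:sol}

For constant coefficients, the regulator can proceed as follows.
\begin{enumerate}[Step 1.]
\item Compute the largest regular pair from \eqref{V} and \eqref{iter}, and check (C1) and (C2).
\item Choose a representation \eqref{param} and check (C3). Under (H2), Corollary \ref{C:rank} replaces this step by the rank test (H4) whenever $G_1$ and $G_2$ are invertible.
\item If all three conditions hold, take a trajectory with target $\xi$ from Lemma \ref{L:dual}. Correct its initial state to $x_0$ by adding a trajectory with target $0$ from Proposition \ref{P:null}. Announce the corresponding $u_0$.
\item Under (H1), the corresponding $u_1,\dots,u_N$ form a Nash equilibrium whose state ends at $\xi$. If (H3) also holds, it is the only equilibrium.
\end{enumerate}
In general, Step 3 gives the control by duality rather than in closed form. Our arguments use time invariance throughout, so they do not remove (H4) from the time-varying Gram-type criterion of \cite{CY}.

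\end{document}
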